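# On Private Correlation Clustering with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering partitions $n$ items so as to contradict as few pairwise similarity labels as possible. When the labels are confidential, the exponential mechanism achieves pure $\varepsilon$-differential privacy with additive error $O(n\log n/\varepsilon)$, but takes exponential time. Whether a polynomial-time algorithm can match this error has been open since 2021. We show that one can, on complete unweighted instances, and give two algorithms. The first, PRGCA, is a greedy procedure based on the Jaccard distance between neighbourhoods. It has additive error $O(\log n/\varepsilon)$ per item and a constant approximation ratio for all monotone symmetric norms at once. The second, PRA, attains the ratio of any non-private algorithm up to an arbitrarily small constant, with additive error $O(n\log n/\varepsilon)$. Under $(\varepsilon,\delta)$-privacy, $\log n$ improves to $\min\{\log n,\log(\varepsilon/\delta)\}$ in both results, and we give a matching lower bound.

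## 1 Introduction

The input to correlation clustering [4] is a set of $n$ items in which every pair is labeled similar or dissimilar. The goal is a partition, into any number of clusters, that disagrees with as few labels as possible. The labels often describe relationships between people, and the published partition should then reveal little about any one of them.

Bun, Eliáš and Kulkarni [5] formalized this requirement through differential privacy. They observed that the exponential mechanism [21] has additive error $O(n\log n/\varepsilon)$, and asked for a polynomial-time algorithm with the same additive error. A multiplicative loss is allowed, because the problem is APX-hard. Fan and Zou [15] recently proved that this error is necessary, and listed its efficient attainment under pure privacy as an open problem.

We settle the question for complete unweighted instances. Let $L=\min\{\ln n,\ln(\varepsilon/\delta)\}$, so that $L=\ln n$ under pure privacy. From any polynomial-time $\alpha$-approximation we obtain a polynomial-time $(\varepsilon,\delta)$-private algorithm with expected cost
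$$(\alpha+\eta)\,\mathrm{OPT}+O(nL/\varepsilon),$$
for any constants $\alpha\ge 1$ and $\eta>0$. The additive term is optimal in $n$, $\varepsilon$ and $\delta$ when $n^{-0.99}\le\varepsilon\le1$ and $0\le\delta\le\varepsilon/25$.

Our starting point is the Robust Greedy Clustering Algorithm (RGCA) of Pasteris, Vitale, Gentile and Herbster [22], designed for a prediction problem with no privacy constraint. RGCA replaces the label of a pair by a test on the Jaccard distance between the two neighbourhoods, and then extracts clusters greedily. By the triangle inequality, the test is correct except at *anomalous* items, and each anomaly accounts for many wrong labels. We show that a sufficient form of non-anomaly can be certified privately. On certified items the test defines an equivalence relation with a wide margin, and a modified greedy stage can release that relation under pure privacy.

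Section 2 sets out the notation and the privacy model. Section 3 contains the two algorithms, their guarantees and the lower bound. Section 4 concludes, and the proofs are in the appendix.

### Related work

The table lists the known polynomial-time guarantees, for constant $\alpha$ and $\eta$.

| | Privacy | Ratio | Additive error |
|---|---|---|---|
| Bun et al. [5] | pure | $\alpha$ | $\tilde O(n^{7/4}/\varepsilon)$ |
| [5] with the analysis of Liu [20] | pure | $\alpha$ | $\tilde O(n^{3/2}/\varepsilon)$ |
| Cohen-Addad et al. [7] | $\delta>0$ | $O(1)$ | $O(n\log^2 n\log(1/\delta)/\varepsilon^2)$ |
| Eliáš et al. [13] | $\delta>0$ | $\alpha+\eta$ | $n\,\mathrm{poly}(\log n,\log\frac1\delta,\frac1\varepsilon)$ |
| This paper | pure or $\delta>0$ | $\alpha+\eta$ | $O(nL/\varepsilon)$ |

For inverse-polynomial $\delta$, Liu and Meng [19] release all cuts with constant relative error and additive error $O(n\log n/\varepsilon)$. As noted in [15], this does not directly give a clustering bound. Simultaneous approximation of many norms is known without privacy [6, 10]. We know of no earlier private guarantee of this kind.

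Several of our ingredients are borrowed. Our certified items resemble the heavy vertices of [7, 8]. Lemma 5 is a variant for pairs of the sparse vector technique [12] and its multidimensional form [11]. Truncated Laplace noise is studied in [17], and atoms come from [9]. Fitting a fractional graph to a sketch and then rounding it follows [2, 5, 18], and [13] also refines a private constant-factor solution. Powers of the adjacency matrix are used for private release in [14], in a spirit similar to Lemma 10. Our lower bound uses the swap coupling of [15].

## 2 Preliminaries and Notation

Let $V=\{1,\dots,n\}$ with $n\ge3$. A *similarity graph* $(V,\mathcal P)$ has the similar pairs as its edges. We write $\Gamma(v)$ for the set consisting of $v$ and its neighbours, and $Y$ for the binary matrix whose row $v$ indicates $\Gamma(v)$. A *clustering* $\mathcal D$ is a partition of $V$. The cluster containing $v$ is $\mathcal D(v)$, and row $v$ of the matrix $Y_{\mathcal D}$ indicates $\mathcal D(v)$.

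The error of $\mathcal D$ at $v$, and its average over the cluster of $v$, are
$$h_{\mathcal D}(v)=|\Gamma(v)\triangle\mathcal D(v)|,\qquad \bar h_{\mathcal D}(v)=\frac1{|\mathcal D(v)|}\sum_{u\in\mathcal D(v)}h_{\mathcal D}(u).$$
The Hamming error $\mathrm{HA}(\mathcal P,\mathcal D)=\sum_v h_{\mathcal D}(v)$ is twice the number of disagreements, and $\mathrm{OPT}$ is its minimum over $\mathcal D$. The misclassification error is $\mathrm{ER}(\mathcal C,\mathcal D)=\min_f\sum_{D\in\mathcal D}|D\setminus f(D)|$, where $f$ ranges over bijections from $\mathcal D$ to $\mathcal C$ after padding with empty sets.

The Jaccard distance $\mathrm{dist}(A,B)=|A\triangle B|/|A\cup B|$ is a metric. We abbreviate $J(u,v)=\mathrm{dist}(\Gamma(u),\Gamma(v))$.

For a symmetric $m\times m$ matrix $M$, let $\|M\|_1$ be the sum of the absolute values of its entries, and let
$$\|M\|_*=\max\{|\langle M,Z\rangle| : Z\succeq0,\ Z_{uu}=1\text{ for all }u\}.$$
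Then $\|M\|_*\le\|M\|_1$ and $\|M\|_*\le m\|M\|_{\rm op}$.

### 2.1 Privacy setting

Two similarity graphs are *adjacent* if they differ in one pair. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$*-private* if
$$\Pr[\mathcal M(\mathcal P)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal P')\in E]+\delta$$
for all adjacent $\mathcal P,\mathcal P'$ and all events $E$. Privacy is *pure* if $\delta=0$. It is preserved by post-processing, and the parameters add under adaptive composition [12].

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/25$, so $L\ge1$. We define a noise distribution $\mathcal L(b)$ in two regimes.

- In the **pure regime**, $L=\ln n$. Here $\mathcal L(b)$ has density proportional to $e^{-|x|/b}$, and our algorithms are $(\varepsilon,0)$-private.
- In the **truncated regime**, $L=\ln(\varepsilon/\delta)<\ln n$. Here $\mathcal L(b)$ is the same distribution conditioned on $[-8bL,8bL]$.

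A draw from $\mathcal L(b)$ is *tame* if its magnitude is at most $8bL$. This fails with probability at most $n^{-8}$. Dividing $\varepsilon$ and $\delta$ by the same number changes neither $L$ nor the regime. All draws are independent. As in [13], running times assume exact real arithmetic and sampling.

## 3 Algorithms and Analysis

We begin with the Private Robust Greedy Clustering Algorithm (PRGCA), which is also the first step of our second algorithm. It uses the statistics
$$g(v)=\sum_{u\in\Gamma(v)}\Big(\frac18-J(u,v)\Big),\qquad q_{uv}=|\Gamma(u)\cap\Gamma(v)|-|\Gamma(u)\triangle\Gamma(v)|.$$

> **Algorithm 1: PRGCA**
>
> **Input:** $(V,\mathcal P)$, $\varepsilon$, $\delta$. Set $b=26/\varepsilon$ and $\lambda=8bL=208L/\varepsilon$.
>
> 1. *(First stage.)* Add $\mathcal L(b)$ noise to each $g(v)$. Let $U$ be the set of items whose noisy value is at least $3\lambda$.
> 2. In the pure regime, draw $\theta_v,\nu_{uv}\sim\mathcal L(b)$ for all items and all unordered pairs. In the truncated regime, set them to $0$. A pair *tests positive* if $q_{uv}+\theta_u+\theta_v+\nu_{uv}\ge0$.
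> 3. *(Second stage.)* While $U$ has an unclustered item:
>    - Open a cluster with the smallest such item, and make that item the pivot.
>    - Test the pivot against the unclustered items of $U$ in order. At the first positive test, add the tested item to the cluster, make it the pivot, and restart the scan.
>    - Close the cluster when a scan has no positive test.
>
> **Output:** these clusters, and a singleton for each item outside $U$.

The first stage certifies items that resemble most of their neighbours. It needs little noise, because one edge changes the whole vector $g$ by at most $6$ in $\ell_1$ norm.

The second stage differs from that of RGCA in that the pivot moves. A fixed pivot would take part in one positive test for every member of its cluster, and its privacy loss would grow accordingly. With a moving pivot, no item takes part in more than two positive tests. The running time is $O(n^3)$.

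**Theorem 1.** *PRGCA is $(\varepsilon,\delta)$-private. With probability at least $1-n^{-6}$, its output $\mathcal C$ satisfies the following for every clustering $\mathcal D$, whose cluster sizes we denote by $d_1\le\dots\le d_k$.*

*(i) For every item $v$,*
$$h_{\mathcal C}(v)\le32\big(h_{\mathcal D}(v)+\bar h_{\mathcal D}(v)\big)+120\lambda.$$

*(ii) For every monotone, permutation-invariant norm,*
$$\|h_{\mathcal C}\|\le64\|h_{\mathcal D}\|+120\lambda\|\mathbf 1\|.$$

*(iii) For every $j$ with $d_j\ge192\lambda$,*
$$\mathrm{ER}(\mathcal C,\mathcal D)\le\frac{48}{d_j}\mathrm{HA}(\mathcal P,\mathcal D)+\sum_{i<j}d_i.$$

For the $\ell_1$ norm, part (ii) gives cost $64\,\mathrm{OPT}+O(nL/\varepsilon)$, which already has the additive error asked for in [5]. For the $\ell_\infty$ norm, it gives a private constant-factor algorithm for min-max correlation clustering with additive error $O(L/\varepsilon)$. Part (iii) has the form of the non-private bound in [22, Theorem 1]. Apart from the constant, privacy only restricts it to clusters of size $\Omega(L/\varepsilon)$.

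The additive terms cannot be improved, whatever the ratio or the running time.

**Theorem 2.** *Suppose $\varepsilon\ge25/n$, and let $L'=\min\{\ln(\varepsilon n),\ln(\varepsilon/\delta)\}$. Every $(\varepsilon,\delta)$-private algorithm has an input with $\mathrm{OPT}=0$ on which its output satisfies*
$$\mathbb E\,\mathrm{HA}(\mathcal P,\mathcal C)\ge\frac{nL'}{96\,\varepsilon}.$$

For fixed $\varepsilon$ and $\delta\le n^{-2}$, this bound is due to Fan and Zou [15]. We include a short proof that covers our range of $\delta$. Note that $L'=\Theta(L)$ when $\varepsilon\ge n^{-0.99}$. Averaging over permutations gives $\|h_{\mathcal C}\|\ge\frac1n\mathrm{HA}(\mathcal P,\mathcal C)\|\mathbf 1\|$, so in this range the additive term in Theorem 1(ii) is optimal for each norm.

### 3.1 Matching the non-private ratio

Now let $\mathcal A$ be any non-private algorithm whose expected Hamming error is at most $\alpha$ times the optimum. The Private Refinement Algorithm (PRA) builds a private synthetic instance and runs $\mathcal A$ on it.

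> **Algorithm 2: PRA**
>
> **Input:** $(V,\mathcal P)$, $\varepsilon$, $\delta$, $\mathcal A$, and $\eta$ such that $1/\eta\ge40$ is an integer. Set $\tau=2^{14}\eta^{-27}L/\varepsilon$.
>
> 1. Compute $\mathcal C_0$ by PRGCA with parameters $(\varepsilon/4,\delta/4)$.
> 2. Add $\mathcal L(8/\varepsilon)$ noise to each $h_{\mathcal C_0}(v)$. For each $C\in\mathcal C_0$ with $|C|\ge\tau$, let $K_C$ contain the items of $C$ whose noisy value is at most $|C|/40$. Call $K_C$ an *atom* if $|K_C|\ge\frac{39}{40}|C|$. Let $W$ be the set of items in no atom.
> 3. For each $v\in W$ and each atom $K$, add $\mathcal L(4/\varepsilon)$ noise to $|\Gamma(v)\cap K|$. Divide by $|K|$, subtract $\eta$, and clip to $[0,1]$. Call the result $\hat f_{vK}$.
> 4. Compute the matrix $X\in[0,1]^{W\times W}$ of Lemma 12.
> 5. Let $\hat Y$ equal $1$ within each atom, $0$ between distinct atoms, $\hat f_{vK}$ between $v$ and $K$, and $X+I$ on $W\times W$. Draw a symmetric binary matrix $H$ with mean $\hat Y$ and independent entries above the diagonal.
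> 6. Run $\mathcal A$ on $H$ to obtain $\mathcal C_1$.
>
> **Output:** $\mathcal C_1$, with the items of each atom permuted uniformly at random.

Every optimal clustering keeps each atom whole and distinct atoms apart. The remaining items have total degree $O(\mathrm{OPT}+n\tau)$, so the graph on $W$ only has to be released with small relative error. To do this, Step 4 again replaces each label by a stable statistic of the two neighbourhoods. It then samples these statistics, using a number of positive tests per item that depends only on $\eta$.

**Theorem 3.** *PRA is $(\varepsilon,\delta)$-private. It runs in polynomial time, apart from one call to $\mathcal A$, and its output satisfies*
$$\mathbb E\,\mathrm{HA}(\mathcal P,\mathcal C)\le\alpha\big(1+O(\eta)\big)\mathrm{OPT}+O\Big(\alpha\,\eta^{-27}\,\frac{nL}{\varepsilon}\Big),$$
*where the hidden constants are absolute.*

The algorithm of [16] has ratio arbitrarily close to $1.3865$. With it, Theorem 3 gives $1.387\,\mathrm{OPT}+O(n\log n/\varepsilon)$ under pure privacy. The guarantee of [13] has the same ratio, but needs $\delta>0$ and extra logarithmic factors. The recent $4/3$-approximation of [3] likewise gives any fixed ratio above $4/3$, in expected polynomial time.

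## 4 Conclusions and Ongoing Research

We have shown that polynomial-time private correlation clustering has additive error $\Theta(nL/\varepsilon)$ for $\varepsilon\ge n^{-0.99}$, at essentially any ratio attainable without privacy. A private version of RGCA gives this error for all monotone symmetric norms, and a refinement step removes the loss in the ratio for the Hamming error.

Three questions remain. Our algorithms do not cover weighted or incomplete instances, which [5] also considers. We have not optimized the large dependence on $\eta$. Finally, when $\varepsilon=n^{-1+o(1)}$, there is a gap between $\ln n$ in the upper bounds and $\ln(\varepsilon n)$ in the lower bound.

## A Proofs

### A.1 Proof of Theorem 1

We first prove two privacy lemmas. In the truncated regime, a draw $\nu\sim\mathcal L(b)$ satisfies, for $0\le x\le b$,
$$\Pr[\nu>8bL-x]=\frac{e^{x/b}-1}{2(e^{8L}-1)}\le\frac xb\,e^{-L}=\frac{x}{b}\cdot\frac\delta\varepsilon.\tag{1}$$

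**Lemma 4.** *Suppose $\|F(\mathcal P)-F(\mathcal P')\|_1\le\varepsilon b$ for all adjacent graphs. Adding $\mathcal L(b)$ noise to each coordinate of $F$ is $(\varepsilon,\delta)$-private. This remains true if, along with the noisy vector $y$, we release a function of $(\mathcal P,y)$ that agrees on adjacent graphs whenever $y$ is possible under both.*

*Proof.* On the common support, the two densities are within a factor $e^\varepsilon$ of each other. In the truncated regime, (1) and a union bound over coordinates show that $y$ falls outside the common support with probability at most $\delta$. ∎

**Lemma 5.** *Let $q_{uv}(\mathcal P)$ be any statistics indexed by unordered pairs, possibly depending on a public random seed. Suppose that for all adjacent $\mathcal P,\mathcal P'$ there is a vector $z\ge0$, not depending on the seed, such that*
$$|q_{uv}(\mathcal P)-q_{uv}(\mathcal P')|\le z_u+z_v,\qquad\sum_vz_v\le\Delta.$$
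*Let $c\ge1$ and $b=(2c+1)\Delta/\varepsilon$, and draw $\theta_v,\nu_{uv}\sim\mathcal L(b)$. Consider a procedure that chooses pairs using only the seed and earlier answers, tests whether $q_{uv}+\theta_u+\theta_v+\nu_{uv}\ge0$, and never lets an item take part in more than $c$ positive tests.*

*In the pure regime, the transcript is $(\varepsilon,0)$-private. In the truncated regime, it is $(\varepsilon,\delta)$-private provided that, for all $\mathcal P$ and $u$, the expected number of $v$ with $q_{uv}(\mathcal P)\ge-24bL$ is at most $c$.*

*Proof.* Fix the seed and a transcript. Translate the noise by subtracting $z_v$ from each $\theta_v$ and adding $2(z_u+z_v)$ to $\nu_{uv}$ for each positive test. Under this translation and the change from $\mathcal P$ to $\mathcal P'$, the tested quantity cannot increase in a negative test and cannot decrease in a positive one. So noise that produces the transcript on $\mathcal P$ is mapped to noise that produces it on $\mathcal P'$. The translation has $\ell_1$ norm at most $(2c+1)\Delta=\varepsilon b$, so it changes the density by a factor at most $e^\varepsilon$. This proves the pure case.

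In the truncated regime, only pairs with $q_{uv}(\mathcal P)\ge-24bL$ can test positive. Whatever the transcript, the translated noise therefore stays in the support unless $\theta_v<-8bL+z_v$ for some $v$, or $\nu_{uv}>8bL-2(z_u+z_v)$ for one of those pairs. By (1), averaged over the seed, this event has probability at most $\frac{\Delta+2c\Delta}{b}\cdot\frac\delta\varepsilon=\delta$. Outside it, the density comparison applies as before. ∎

The next lemma shows that the Jaccard test is transitive on certified items.

**Lemma 6.** *Let $U$ be a set of items on which $g\ge0$.*

*(a) For $u,v\in U$, either $J(u,v)<1/3$ or $J(u,v)>2/3$. Hence $J<1/3$ is an equivalence relation on $U$.*

*(b) If $K$ is the class of $v\in U$, then $|\Gamma(v)\triangle K|\le\frac54|\Gamma(v)|$.*

*Proof.* (a) Let $x=J(u,v)$. Sum the inequality $x\le J(u,w)+J(w,v)$ over $w\in\Gamma(u)\cap\Gamma(v)$. Since $g(u),g(v)\ge0$, we get
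$$x\,|\Gamma(u)\cap\Gamma(v)|\le\frac{|\Gamma(u)|+|\Gamma(v)|}8.$$
Dividing by $|\Gamma(u)\cup\Gamma(v)|$ gives $x(1-x)\le(2-x)/8$. On $[1/3,2/3]$ the left side is at least $2/9$, while the right side is at most $5/24<2/9$. So $x$ lies outside this interval. Transitivity follows from the triangle inequality.

(b) Let $\gamma=|\Gamma(v)|$, $\ell=|K\setminus\Gamma(v)|$ and $x_w=|\Gamma(w)\cap(K\setminus\Gamma(v))|$. Every $u\in K$ has $|\Gamma(u)\cap\Gamma(v)|\ge2\gamma/3$, so $\sum_{w\in\Gamma(v)}x_w\ge2\gamma\ell/3$. Also,
$$J(w,v)\ge \frac{x_w}{\gamma+x_w}\ge \frac{x_w}{\gamma+\ell}.$$
Summing over $w\in\Gamma(v)$ gives $\frac\gamma8\ge\frac{2\gamma\ell}{3(\gamma+\ell)}$. Thus $\ell\le3\gamma/13\le\gamma/4$, and $|\Gamma(v)\triangle K|\le\gamma+\ell\le5\gamma/4$. ∎

**Lemma 7.** *PRGCA is $(\varepsilon,\delta)$-private. If all its draws are tame, then*
$$\{v:g(v)\ge4\lambda\}\subseteq U\subseteq\{v:g(v)\ge2\lambda\},$$
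*and the second stage outputs exactly the classes of Lemma 6.*

*Proof.* With tame draws the inclusions are immediate. In particular, $|\Gamma(v)|\ge16\lambda$ for $v\in U$. Since $q_{uv}=(1-2J(u,v))\,|\Gamma(u)\cup\Gamma(v)|$, Lemma 6(a) gives $q_{uv}>5\lambda$ for equivalent pairs of $U$ and $q_{uv}<-5\lambda$ for the other pairs of $U$. The noise in a test has magnitude at most $3\lambda$, so every test is correct. A cluster is therefore closed exactly when its class is exhausted.

For privacy, add an edge $\{a,a'\}$ to $\mathcal P$. Each set $\Gamma(u)$ moves by Jaccard distance $y_u$, where $y_u=1/(|\Gamma(u)|+1)$ for $u\in\{a,a'\}$ and $y_u=0$ otherwise. So $J(u,v)$ changes by at most $y_u+y_v$. The existing terms of $g$ change in total by at most
$$\sum_v\sum_{u\in\Gamma(v)}(y_u+y_v)=2\sum_uy_u|\Gamma(u)|\le4.$$
There are also two new terms, each of magnitude at most $1$. Hence $g$ has $\ell_1$ sensitivity at most $6$. Moreover, $q_{uv}$ changes by at most $z_u+z_v$, where $z_a=z_{a'}=2$ and $z$ vanishes elsewhere.

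In the pure regime, the first stage costs $6/b$ by Lemma 4. The second costs $20/b$ by Lemma 5 with $c=2$ and $\Delta=4$. The total is $\varepsilon$.

In the truncated regime all draws are tame. Any set $U$ that is possible under $\mathcal P$ has $|q_{uv}|>5\lambda>4$ on its pairs, so their signs are the same on every adjacent graph. The last statement of Lemma 4 applies. ∎

Now assume that the draws are tame. Fix $\mathcal D$ and write $h=h_{\mathcal D}$. Consider a cluster $D\in\mathcal D$ of size $d$, and let $\bar h$ be the average of $h$ over $D$. Adapting the terminology of [22], call $v\in D$ an *anomaly* if $h(v)>d/24$, and call $D$ *centered* if $\bar h+4\lambda\le d/24$.

**Lemma 8.** *If $D$ is centered, then its non-anomalous items lie in one output cluster $K$, with $|D\setminus K|\le24\bar h$ and $|K\setminus D|\le2\bar h$. Distinct centered clusters give distinct output clusters.*

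*Proof.* For $u\in D$ we have $\mathrm{dist}(\Gamma(u),D)\le h(u)/d$. Hence $J(u,v)\le(h(u)+h(v))/d$ for $u,v\in D$. Replacing the range of summation $\Gamma(v)$ by $D$ changes $g(v)$ by at most $h(v)$, so
$$g(v)\ge d/8-\bar h-2h(v)\qquad(v\in D).$$
This is at least $4\lambda$ when $v$ is not an anomaly. Such items exist, since $\bar h\le d/24$. They lie in $U$ and satisfy $J\le1/12$ pairwise, so they share a class $K$. There are at most $24\bar h$ anomalies in $D$, which bounds $|D\setminus K|$.

If $u\in K\setminus D$, then $\mathrm{dist}(\Gamma(u),D)<1/3+1/24<1/2$, so $u$ has at least $d/2$ neighbours in $D$. Each of these edges is counted in $\sum_{w\in D}h(w)=d\bar h$. Thus $|K\setminus D|\le2\bar h$.

Finally, disjoint sets are at Jaccard distance $1$. Non-anomalous items of distinct clusters therefore have $J\ge11/12$ and are not equivalent. ∎

*Proof of Theorem 1.* Privacy is given by Lemma 7. There are at most $n^2$ draws, so all are tame with probability at least $1-n^{-6}$. Assume that they are.

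(i) If $v$ is a non-anomalous item of a centered cluster, Lemma 8 gives $h_{\mathcal C}(v)\le h(v)+26\bar h$. Otherwise $d\le24(h(v)+\bar h+4\lambda)$. By Lemma 6(b), or trivially if $v\notin U$,
$$h_{\mathcal C}(v)\le\tfrac54|\Gamma(v)|\le\tfrac54\big(d+h(v)\big)\le32h(v)+30\bar h+120\lambda.$$

(ii) The vector $\bar h_{\mathcal D}$ is an average of permutations of $h_{\mathcal D}$, so $\|\bar h_{\mathcal D}\|\le\|h_{\mathcal D}\|$. Now apply (i).

(iii) Match the centered clusters as in Lemma 8, and extend the matching arbitrarily. A centered cluster contributes at most $24\bar h$. A non-centered cluster with $d\ge192\lambda$ has $\bar h>d/48$, so it contributes at most $d\le48\bar h$. The averages $\bar h$ of the clusters with index at least $j$ sum to at most $\mathrm{HA}(\mathcal P,\mathcal D)/d_j$. The remaining clusters contribute at most their sizes. ∎

### A.2 Proof of Theorem 2

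The assumptions give $3\le L'\le\varepsilon n$. Let $d=\lfloor L'/(8\varepsilon)\rfloor$. We consider two cases.

Suppose first that $d\ge2$, and let $k=\lfloor n/d\rfloor\ge n/(2d)$. Let $\mathcal D$ split the first $kd$ items uniformly at random into $k$ clusters of size $d$, with the other items as singletons. The input is the graph of $\mathcal D$. Fix $v\le kd$. Say that an output $\mathcal C$ *hits* if more than half of $\mathcal C(v)\setminus\{v\}$ lies in $\mathcal D(v)$. If it does not hit, then $v$ has at least as many wrong cluster-mates as correct ones, and so $h_{\mathcal C}(v)\ge d-1$.

Choose $w\le kd$ uniformly, and obtain $\mathcal D'$ by exchanging $v$ and $w$. Then $w$ is independent of $\mathcal D'$, and $\mathcal D(v)\setminus\{v\}\subseteq\mathcal D'(w)$. At most one cluster of $\mathcal D'$ contains more than half of $\mathcal C(v)\setminus\{v\}$. So the algorithm, when run on $\mathcal D'$, hits with probability at most $1/k$.

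The two graphs differ in at most $4d$ pairs. Apply privacy once for each such pair, and average over $\mathcal D$ and $w$. The probability of a hit on input $\mathcal D$ is then at most
$$e^{4d\varepsilon}\Big(\frac1k+\frac\delta\varepsilon\Big)\le e^{-L'/2}\Big(\frac{L'}4+1\Big)\le\frac12.$$
Summing over $v$, the expected Hamming error is at least
$$\frac{kd(d-1)}2\ge \frac{n(d+1)}{12}\ge \frac{nL'}{96\varepsilon}.$$

Suppose instead that $d\le1$, so that $L'/\varepsilon<16$. Take $\lfloor n/2\rfloor$ disjoint pairs, and make each an edge independently with probability $1/2$. By privacy, the output disagrees with each of these pairs with probability at least $(1-\delta)/(1+e^\varepsilon)\ge1/4$. The expected Hamming error is at least $(n-1)/4\ge n/6\ge nL'/(96\varepsilon)$.

In both cases every input in the support has $\mathrm{OPT}=0$, and one of them attains the bound. ∎

### A.3 Proof of Theorem 3

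Lemmas 9 to 12 construct the matrix $X$ of Step 4.

**Lemma 9.** *Let $M$ be a random symmetric $m\times m$ matrix with zero diagonal and independent mean-zero entries above the diagonal. If $|M_{uv}|\le\omega$ and $\sum_{u,v}\mathbb EM_{uv}^2\le\sigma^2$, then $\mathbb E\|M\|_*=O(\sigma\sqrt m+\omega m)$.*

*Proof.* Grothendieck's inequality (see [1]) gives $\|M\|_*\le2\max_{x,y\in\{\pm1\}^m}x^\top My$. For fixed $x,y$, Bernstein's inequality gives
$$\Pr[x^\top My>t]\le\exp\Big(-\frac{t^2}{4\sigma^2+4\omega t/3}\Big).$$
Take a union bound over the $4^m$ choices and integrate. ∎

The following lemma replaces a matrix by a nearby one whose entries are individually stable.

**Lemma 10.** *Let $0<\xi\le1$ and $p(x)=x^3/(x^2+\xi^2)$. Let $R$ be symmetric, with entries in $[0,1]$ and row sums at most $s$. Put $Q=s\,p(R/s)$.*

*(a) $\|Q-R\|_{\rm op}\le\xi s/2$.*

*(b) $|Q_{uv}|\le1/(2\xi)$ for all $u,v$, and $\sum_vQ_{uv}^2\le s$ for all $u$.*

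*(c) If $R'$ is another such matrix and $Q'=s\,p(R'/s)$, then there is $z\ge0$ with*
$$|Q'_{uv}-Q_{uv}|\le z_u+z_v,\qquad\sum_uz_u\le\frac{3\|R'-R\|_1}{\xi^2s}.$$

*Proof.* Let $N=R/s$. Its columns satisfy $\|Ne_u\|^2\le1/s$.

Part (a) follows from $|x-p(x)|\le\xi/2$. For (b), write $Q_{uv}=s\,(Ne_u)^\top f(N)(Ne_v)$, where $f(x)=x/(x^2+\xi^2)$ satisfies $|f|\le1/(2\xi)$. Also, $|p(x)|\le|x|$ gives $\|Qe_u\|^2\le s^2\|Ne_u\|^2\le s$.

For (c), let $G=(N-i\xi I)^{-1}$ and $T=GN=I+i\xi G$. The matrix $T$ is complex symmetric, and $\|G\|_{\rm op}\le1/\xi$. Using also the identity $i\xi T=NT-N$, we get
$$\|Te_u\|^2\le\frac1{\xi^2s},\qquad|T_{uv}|\le\frac1\xi\Big(\frac1{\xi s}+\frac1s\Big)\le\frac2{\xi^2s}.\tag{2}$$
Define $N',G',T'$ in the same way from $R'$, and let $F=R'-R$. We have $p(N)=N-\xi^2\,\mathrm{Re}\,G$ and $G'-G=-G'(N'-N)G$. Therefore
$$Q'-Q=F-\mathrm{Re}\big[(T'-I)F(T-I)\big]=\mathrm{Re}\big[T'F+FT-T'FT\big].$$
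Let $\phi_a=\sum_{a'}|F_{aa'}|$. By (2), the first two terms contribute at most $2(\phi_u+\phi_v)/(\xi^2s)$ to entry $(u,v)$. The third contributes at most
$$\sum_{a,a'}|F_{aa'}|\,|T'_{ua}|\,|T_{a'v}|\le\frac12\sum_a\phi_a\big(|T'_{ua}|^2+|T_{va}|^2\big).$$
So we may take
$$z_u=\frac{2\phi_u}{\xi^2s}+\frac12\sum_a\phi_a\big(|T'_{ua}|^2+|T_{ua}|^2\big).$$
The bound on $\sum_uz_u$ follows from (2). ∎

**Lemma 11.** *Let $R=R(\mathcal P)$ be an $m\times m$ matrix as in Lemma 10, with zero diagonal, such that $\|R(\mathcal P)-R(\mathcal P')\|_1\le6$ for adjacent graphs. Suppose that $1/\xi\ge2$ is an integer and $s\ge1296\,\xi^{-9}L/\varepsilon$. There is a polynomial-time $(\varepsilon,\delta)$-private mechanism whose output $\hat R$, given any tame values of the noise draws, satisfies*
$$\hat R-R=M_1+M_2,\qquad\max_{u,v}|(M_1)_{uv}|\le3\xi,\qquad\mathbb E\|M_2\|_*=O(\xi sm).$$

*Proof.* Set $t=\xi^{-4}$, $c=\xi^{-6}$ and $\omega=2s\xi^3$. The seed marks each pair independently with probability $t/s$. It also gives each pair an independent uniform sign $\sigma_{uv}$ and an independent uniform $x_{uv}\in[0,1/\xi]$. Define $q_{uv}=\sigma_{uv}Q_{uv}-x_{uv}-2\xi$ for marked pairs, and $q_{uv}=-1$ for the others.

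Test the marked pairs in a fixed order as in Lemma 5, skipping a pair if one of its items already has $c$ positive tests. Set $\hat R_{uv}=\hat R_{vu}=\omega\sigma_{uv}$ for each positive test, and set all other entries to zero.

*Privacy.* By Lemma 10(c), we may take $\Delta=18/(\xi^2s)$ in Lemma 5. Its noise scale then satisfies $24bL\le\xi$. A pair with $q_{uv}\ge-24bL$ must be marked and have $|Q_{uv}|\ge\xi$. By Lemma 10(b), an item lies in at most $(t/s)(s/\xi^2)=c$ such pairs in expectation. So Lemma 5 applies in both regimes.

*Accuracy.* Fix tame noise, so that $\zeta_{uv}=\theta_u+\theta_v+\nu_{uv}$ has magnitude at most $\xi$. Let $\tilde R$ be the matrix that would be obtained if no marked pair were skipped. Its entries above the diagonal are independent. Entry $(u,v)$ is nonzero with probability
$$\frac{t\xi}{2s}\big(|Q_{uv}|-2\xi+\zeta_{uv}\big)_+\le\frac ts\,Q_{uv}^2,$$
and it then has the sign of $Q_{uv}$. Since $\omega=2s/(t\xi)$, the mean $\mathbb E\tilde R_{uv}$ is within $3\xi$ of $Q_{uv}$.

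Let $M_1$ be the off-diagonal part of $\mathbb E\tilde R-Q$. Then
$$M_2=(\hat R-\tilde R)+(\tilde R-\mathbb E\tilde R)+(Q-R)-\mathrm{diag}(Q).$$
Let $\chi_u$ be the number of nonzero entries in row $u$ of $\tilde R$. Lemma 10(b) gives $\mathbb E\chi_u\le t$, and so $\mathbb E\chi_u^2\le2t^2$.

A nonzero entry of $\tilde R$ is missing from $\hat R$ only if one of its two items has $\chi_u>c$. Hence
$$\mathbb E\|\hat R-\tilde R\|_1\le2\omega\sum_u\frac{\mathbb E\chi_u^2}c\le8\xi sm.$$
Lemma 9 with $\sigma^2=\omega^2mt$ bounds the second term of $M_2$ by $O(\omega m\sqrt t)=O(\xi sm)$ in expectation. By Lemma 10, the last two terms contribute at most $\xi sm/2+m/(2\xi)\le\xi sm$. ∎

From now on, $\eta$ and $\tau$ are as in Algorithm 2. Let $B$ be the adjacency matrix, with zero diagonal, of the graph induced on $W$. Let $\mathcal Z$ be the set of positive semidefinite $W\times W$ matrices with unit diagonal and nonnegative entries. This set contains the restriction to $W$ of every $Y_{\mathcal C}$.

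**Lemma 12.** *For a public set $W$, there is a polynomial-time $(\varepsilon/4,\delta/4)$-private mechanism that outputs a symmetric $X\in[0,1]^{W\times W}$ with zero diagonal. Given any tame values of the noise draws, $\|X\|_1\le\|B\|_1+2n\tau$ and*
$$|\langle X-B,Z\rangle|\le10\eta\|Z\|_1+\Psi\qquad\text{for all }Z\in\mathcal Z,$$
*where $\Psi\ge0$ is a random variable with $\mathbb E\Psi=O\big(\eta(\|B\|_1+n\tau)\big)$.*

*Proof.* Let $\beta_v$ be the degree of $v$ in $B$. Add $\mathcal L(16/\varepsilon)$ noise to obtain $\hat\beta_v$, which is $(\varepsilon/8,\delta/8)$-private. Set $r_v=\tau+\max\{0,\min\{\hat\beta_v,n\}\}$. With tame noise, $\beta_v\le r_v\le\beta_v+2\tau$.

The *scale* of a pair $\{u,v\}$ is the least power of two $s\ge\max\{r_u,r_v\}$. The pair is *balanced* if $\min\{r_u,r_v\}\ge\eta^2s$. Write $B=B^0+\sum_sB^s$, where $B^0$ holds the unbalanced edges and $B^s$ holds the balanced edges of scale $s$. The matrix $B^s$ is supported on
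$$V_s=\{v\in W:\eta^2s\le r_v\le s\}.$$
There are $O(\log n)$ scales, and each is at least $\tau$.

*Balanced edges.* Let $\beta^s_u$ be the degree of $u$ in $B^s$, and define the matrix $R^s$ on $V_s$ by
$$R^s_{uv}=B^s_{uv}\cdot\frac{s}{\max\{s,\beta_u^s\}}\cdot\frac{s}{\max\{s,\beta_v^s\}}.$$
Its row sums are at most $s$ on every input, and $R^s=B^s$ when the noise is tame.

Adding an edge creates two entries of size at most $1$. At each endpoint $a$, it also changes the factor of $a$ by at most $1/(\beta_a^s+1)$, and this factor occurs in $2\beta_a^s$ existing entries. So $R^s$ changes by at most $6$ in $\|\cdot\|_1$.

Apply Lemma 11 independently to each $R^s$, with $\xi=\eta^3$ and parameters $(\varepsilon/8,\delta/8)$. The choice of $\tau$ ensures the condition on $s$. Each pair affects at most one $R^s$, so these runs together are $(\varepsilon/8,\delta/8)$-private. Let $\hat B$ be the sum of their outputs, and assume from here on that the noise is tame.

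An item lies in at most $1+\log_2\eta^{-2}\le\eta^{-2}$ of the sets $V_s$. Hence, for $Z\in\mathcal Z$,
$$\Big|\Big\langle\hat B-\sum_sB^s,Z\Big\rangle\Big|\le3\eta\|Z\|_1+\sum_s\|M_2^s\|_*.\tag{3}$$
Since $\sum_ss|V_s|\le2\eta^{-2}\sum_vr_v$, the last sum in (3) has expectation $O(\eta\sum_vr_v)$.

*Unbalanced edges.* Let $S_u$ be the set of neighbours $v$ of $u$ in $B^0$ with $r_v<2\eta^2r_u$. Each unbalanced edge appears in this way exactly once. Write $Z$ as the Gram matrix of unit vectors $y_v$. Then
$$\langle B^0,Z\rangle\le\sum_u2\Big\|\sum_{v\in S_u}y_v\Big\|\le\eta\sum_ur_u+\frac1\eta\sum_u\frac1{r_u}\sum_{v,v'\in S_u}Z_{vv'}.$$
For each $v$ we have $\sum_{u:\,v\in S_u}1/r_u\le2\eta^2\beta_v/r_v\le2\eta^2$. Since $Z$ is nonnegative, it follows that
$$0\le\langle B^0,Z\rangle\le\eta\sum_ur_u+2\eta\|Z\|_1.\tag{4}$$

*Fitting $X$.* Define
$$\Phi(M)=\max_{Z\in\mathcal Z}\big(|\langle M,Z\rangle|-5\eta\|Z\|_1\big).$$
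By (3) and (4), $\Phi(B-\hat B)\le\Psi_0$, where $\Psi_0=\eta\sum_vr_v+\sum_s\|M_2^s\|_*$.

Choose $X$ to minimize $\Phi(X-\hat B)$, to within an additive $1$, over symmetric matrices with zero diagonal, entries in $[0,1]$ and $\|X\|_1\le\sum_vr_v$. This step is post-processing. The function $\Phi$ is convex and Lipschitz. Since $\|Z\|_1$ is linear on $\mathcal Z$, its value and a subgradient are given, to any required precision, by two semidefinite programs. So the minimization takes polynomial time.

The matrix $B$ is feasible, and therefore $\Phi(X-\hat B)\le\Psi_0+1$. The triangle inequality gives the claim with $\Psi=2\Psi_0+1$, because $\sum_vr_v\le\|B\|_1+2n\tau$. ∎

We now turn to the atoms. Part (a) below follows the preclustering idea of [9].

**Lemma 13.** *Suppose that the draws in Steps 1 and 2 are tame.*

*(a) In an optimal clustering $\mathcal C^*$, each atom lies in one cluster, and distinct atoms lie in distinct clusters.*

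*(b) The quantity $\mu=\sum_{v\in W}|\Gamma(v)|$ is $O(\mathrm{OPT}+n\tau)$.*

*Proof.* In a cluster $C\in\mathcal C_0$ with $|C|\ge\tau$, the noise of Step 2 has magnitude at most $|C|/80$.

(a) Let $K=K_C$ be an atom of size $k$. Each $v\in K$ satisfies
$$|\Gamma(v)\triangle K|\le\Big(\frac1{40}+\frac1{80}+\frac1{40}\Big)|C|\le\frac k{10}.$$
Modify $\mathcal C^*$ by making $K$ a cluster of its own. This affects only pairs that meet $K$, and leaves at most $k^2/10$ disagreements among them. By optimality, $\sum_{v\in K}h_{\mathcal C^*}(v)\le k^2/5$. So some $v\in K$ has $h_{\mathcal C^*}(v)\le k/5$, and its cluster $C^*$ satisfies $|C^*\triangle K|\le3k/10$.

An item $u\in K\setminus C^*$ would have at least $6k/10$ neighbours in $C^*$, and hence at least that many disagreements. Moving it to $C^*$ would leave it with at most $4k/10$, contradicting optimality. So $K\subseteq C^*$. Since $K$ is a strict majority of $C^*$, and the same holds for every atom in its own cluster, no two atoms share a cluster.

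(b) We have $\mu\le\mathrm{HA}(\mathcal P,\mathcal C_0)+\sum_{C\in\mathcal C_0}|C\cap W|\,|C|$. Clusters smaller than $\tau$ contribute at most $n\tau$ to the sum. In any other cluster, $|C\cap W|\le40|C\setminus K_C|$, and each $v\in C\setminus K_C$ has $h_{\mathcal C_0}(v)\ge|C|/80$. Hence $\mu\le3201\,\mathrm{HA}(\mathcal P,\mathcal C_0)+n\tau$. Now apply Theorem 1(ii), which holds whenever the draws are tame. ∎

*Proof of Theorem 3.* Steps 1 to 4 are each $(\varepsilon/4,\delta/4)$-private. For Steps 2 and 3 this follows from Lemma 4, with sensitivities $2$ and $1$. The remaining steps are post-processing.

We may generate all the noise by rescaling $O(n^3)$ draws from $\mathcal L(1)$ made in advance. The event that one of them is not tame adds $O(1)$ to the expected cost. Fix tame values for all of them. This fixes the atoms and $W$. Expectations below are over the remaining randomness.

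For a matrix $M$ with entries in $[0,1]$, define
$$\mathrm{cost}(M,\mathcal D)=\|M-Y_{\mathcal D}\|_1=\|M\|_1+\|Y_{\mathcal D}\|_1-2\langle M,Y_{\mathcal D}\rangle.\tag{5}$$
Let $\bar Y$ be the noiseless version of $\hat Y$. It agrees with $\hat Y$ on $(V\setminus W)^2$, equals $f_{vK}=|\Gamma(v)\cap K|/|K|$ between $v\in W$ and an atom $K$, and agrees with $Y$ on $W^2$. Let $\rho$ be the $\ell_1$ distance between $Y$ and $\bar Y$ on $(V\setminus W)^2$. We claim that
$$\mathrm{OPT}=\mathrm{cost}(\bar Y,\mathcal C^*)+\rho,\qquad\mathbb E\,\mathrm{HA}(\mathcal P,\mathcal C)\le\mathbb E\,\mathrm{cost}(\bar Y,\mathcal C_1)+\rho.\tag{6}$$
The equality follows from Lemma 13(a). For the inequality, consider the three kinds of pairs:

- On $W^2$, the permutation changes nothing.
- Between $v\in W$ and an atom $K$, averaging over the permutation replaces each label by $f_{vK}$.
- On $(V\setminus W)^2$, use the triangle inequality and the invariance of $\bar Y$ under the permutation.

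Next we compare $H$ with $\bar Y$. Atoms have size at least $\tau/2$, so $0\le f_{vK}-\hat f_{vK}\le2\eta$. Together with Lemma 12, this gives, for every clustering $\mathcal D$,
$$|\langle H-\bar Y,Y_{\mathcal D}\rangle|\le\|H-\hat Y\|_*+\Psi+10\eta\sum_{v\in W}|\mathcal D(v)|.$$
For $v\in W$, row $v$ of $\bar Y$ sums to $|\Gamma(v)|$. The last sum is therefore at most $\mu+\mathrm{cost}(\bar Y,\mathcal D)$. Set
$$\kappa=\|H\|_1-\|\bar Y\|_1,\qquad\Xi=2\|H-\hat Y\|_*+2\Psi+20\eta\mu+2n\tau.$$
By (5), for all $\mathcal D$ simultaneously,
$$\big|\mathrm{cost}(H,\mathcal D)-\kappa-\mathrm{cost}(\bar Y,\mathcal D)\big|\le20\eta\,\mathrm{cost}(\bar Y,\mathcal D)+\Xi.\tag{7}$$
We also have $\kappa\le\Xi$. Indeed, $\|\hat Y\|_1\le\|\bar Y\|_1+2n\tau$, and testing against the all-ones matrix gives $\|H\|_1-\|\hat Y\|_1\le\|H-\hat Y\|_*$.

The entries of $H$ have total variance at most $2\mu+2n\tau$. By Lemma 9,
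$$\mathbb E\|H-\hat Y\|_*=O\big(\sqrt{n(\mu+n\tau)}+n\big)=O(\eta\mu+n\tau).$$
Since $\|B\|_1\le\mu$, Lemmas 12 and 13(b) now give $\mathbb E\,\Xi=O(\eta\,\mathrm{OPT}+n\tau)$.

The guarantee of $\mathcal A$ implies $\mathbb E\,\mathrm{cost}(H,\mathcal C_1)\le\alpha\,\mathbb E\,\mathrm{cost}(H,\mathcal C^*)$. Apply (7) to $\mathcal C_1$ and to $\mathcal C^*$, and use $(\alpha-1)\kappa\le(\alpha-1)\Xi$. This yields
$$(1-20\eta)\,\mathbb E\,\mathrm{cost}(\bar Y,\mathcal C_1)\le\alpha(1+20\eta)\,\mathrm{cost}(\bar Y,\mathcal C^*)+2\alpha\,\mathbb E\,\Xi.$$
Since $\eta\le1/40$, combining with (6) gives
$$\mathbb E\,\mathrm{HA}(\mathcal P,\mathcal C)\le\alpha\big(1+O(\eta)\big)\mathrm{OPT}+O(\alpha n\tau),$$
which is the claimed bound. ∎
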